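# A Bernstein–von Mises theorem for linear functionals in log-concave non-regular inverse problems at high resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study generalised linear inverse problems with a non-negativity constraint and a log-concave likelihood and prior, when there are too many pixels for the usual total variation approximation of the posterior. Suppose that, at the posterior mean, each pixel is either many standard deviations from zero or has its variance almost entirely determined by the constraint. Suppose also that each term of the log posterior is nearly quadratic over the range of its fluctuations. We prove that every linear functional of the image is then close in distribution to an explicit sum of independent Gaussian and exponential variables, centred at its posterior mean. The dimension enters the error only through a logarithm, and the system matrix need not be sparse or of full rank. For well-conditioned Poisson designs in which every empty pixel is seen by empty rays, the approximation holds with polylogarithmically many photons per pixel, and credible intervals for moderate-sized active regions have correct coverage. For planar tomography with a flat prior, it holds under unlimited grid refinement at a bounded number of photons per pixel, provided a deterministic penalised reconstruction stays bounded.

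*Keywords and phrases:* boundary, emission tomography, high dimension, log-concave posterior, Stein kernel.

## 1. Introduction

An image reconstructed from indirect measurements is of limited scientific use without a statement of its uncertainty. The Bayesian approach supplies one through the posterior distribution. That distribution has thousands of coordinates, and it is usually summarised by the means and variances of a few linear functionals, such as the activity in a region of interest. To turn these summaries into probabilities, one needs a theorem about the shape of the posterior.

### 1.1. Non-regular inverse problems

Bochkina and Green (2012, 2014) proved such a theorem for generalised linear inverse problems whose solution lies on the boundary of the non-negative orthant. For a fixed number $p$ of pixels and vanishing noise, their limit is Gaussian in some directions and exponential in others.

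They proposed using this to interpret Markov chain Monte Carlo output for linear functionals when $p$ is between $2^{12}$ and $2^{16}$. They also observed roughly normal and exponential marginals in a reconstruction with 2304 pixels and 62953 photons. They left open a formal account of the approximation at such sizes, and the behaviour of the posterior as the grid is refined without limit.

A sharper version of their argument cannot settle these questions. When $p$ is large compared with the number of photons per pixel, approximation in total variation can fail, and so can centring at the mode (Example 1).

### 1.2. Approximation of the posterior in high dimension

For regular models, Gaussian approximation in total variation is available when $p^2$ is small compared with the sample size (Katsevich 2023). Katsevich and Katsevich (2026) give higher-order approximations about an interior mode, allowing $p$ to be any power of the sample size below one. Cui, Liu and Tong (2024) obtain dimension-free bounds for coordinate marginals of smooth positive densities under a locality condition. Monard, Nickl and Paternain (2019) treat smooth functionals for the X-ray transform, with Gaussian noise and unconstrained Gaussian priors.

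On the boundary, Brunel (2026) treats log-concave posteriors in fixed dimension. Wang, Chen and Chewi (2026) allow $p_0$ interior and $p_1$ boundary coordinates. When the sample size exceeds a multiple of $p_0p_1$, they show that the posterior is locally a bounded perturbation of a product measure, and deduce a Poincaré inequality. For uniform measures on polytopes, approximation by independent exponentials goes back to Barvinok and Hartigan (2010), and Gamboa and Venker (2025) prove exponential and central limit theorems.

In this paper we approximate the posterior distribution of every linear functional, with an error governed by local quantities and by $\log p$ (Theorem 1). The hypotheses concern a single matrix evaluated at the posterior mean. Their main restriction is that each pixel be clearly away from the boundary or clearly governed by it. Under an additional stability condition, the mean can be replaced in the hypotheses by the solution of a convex optimisation problem (Theorem 2). Theorems 3 and 4 verify the hypotheses under Poisson sampling in two regimes. In the second, $p$ is at least of the order of the total photon count.

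Section 2 presents the motivating example, Section 3 the class of models, and Section 4 the geometry behind the approximation. The general theorems are in Section 5 and the applications in Section 6. A discussion follows, and the proofs are in the Appendix.

## 2. Motivation

### 2.1. Emission tomography

Let $x_j\ge0$ be the tracer concentration in pixel $j$. After exposure $\mathcal T$, the detectors record independent counts

$$Y_i\sim\text{Poisson}(\mathcal T a_i^Tx),\qquad i=1,\dots,n,\tag{1}$$

where $a_i^T$ is row $i$ of a non-negative matrix $A$. Common priors on $[0,\infty)^p$ are flat, truncated Gaussian, or the Markov random field of Green (1990), whose density is proportional to

$$\exp\Big\{-\frac{\delta(1+\delta)}{2\gamma^2}\sum_{j\sim k}\log\cosh\frac{x_j-x_k}{\delta}\Big\}.\tag{2}$$

The sum is over neighbouring pixels.

### 2.2. What fails at high resolution

**Example 1.** *Take $A=I$, $\mathcal T=1$, a flat prior and all counts equal to $Y\ge1$. A posteriori, the pixels are independent Gamma$(Y+1)$ variables.*

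*If $p/Y\to\infty$, the total variation distance to the Gaussian with the same mean and covariance tends to its maximum, because each coordinate contributes at least a multiple of $1/Y$ in squared Hellinger distance. Moreover, the mean of $\sum_jx_j$ lies $\{p/(Y+1)\}^{1/2}$ standard deviations from its value at the mode.*

*Nevertheless, every linear functional, centred at its mean, is within $O(Y^{-1/2})$ of a Gaussian law, whatever the value of $p$.*

We show that this last property survives strong dependence and the presence of the boundary.

## 3. Model formulation

We consider posterior distributions $\Pi$ on $\mathcal X=[0,\infty)^p$ with density proportional to $e^{-h}$, where

$$h(x)=\ell^Tx+\sum_{i=1}^Nh_i(a_i^Tx).\tag{3}$$

The terms come from both the likelihood and the prior. Each $h_i$ is convex, and has a continuous positive second derivative on an open interval containing $a_i^T(0,\infty)^p$. The data are fixed until Section 6.

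At a point $z\in(0,\infty)^p$, put $w_i=h_i''(a_i^Tz)$. A *scale* for term $i$ is a number $r_i\in(0,\infty]$ such that $\log h_i''$ is defined and Lipschitz, with constant $1/r_i$, on $\{t:|t-a_i^Tz|\le r_i\}$. The following choices are valid:

- for a Gaussian term, $r_i=\infty$;
- for a Poisson term $-Y_i\log t$ with $Y_i>0$, $r_i=a_i^Tz/3$;
- for a term of (2), $r_i=\delta/2$.

Rays with no counts contribute only to $\ell$.

We write $e_j$ for the coordinate vectors, $|\cdot|$ for the Euclidean norm, and $d_K$ for the Kolmogorov distance between the laws of two real random variables. Unless stated otherwise, $C$ and $c$ denote absolute constants, respectively large and small enough.

## 4. Geometrical perspective

### 4.1. The leverage of a constraint

Fix $z$ and a set $S$ of pixels, to be thought of as those governed by the constraint. An exponential variable with mean $z_j$ has precision $z_j^{-2}$. This suggests defining

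$$\Omega=\nabla^2h(z)=\sum_iw_ia_ia_i^T,\qquad Q=\Omega+\sum_{j\in S}z_j^{-2}e_je_j^T,\qquad l_j=\frac{(Q^{-1})_{jj}}{z_j^2}.$$

We require $Q$, but not $\Omega$, to be nonsingular.

For $k\notin S$, a small value of $l_k$ means that pixel $k$ is many predicted standard deviations from zero. For $j\in S$, we call $l_j$ the leverage of the constraint. It satisfies

$$\frac{1-l_j}{l_j}=z_j^2\min_{v:\,v_j=1}\Big\{v^T\Omega v+\sum_{k\in S\setminus\{j\}}\frac{v_k^2}{z_k^2}\Big\}\le z_j^2\Omega_{jj}.\tag{4}$$

So $l_j$ is close to 1 when pixel $j$ can be moved to zero at little quadratic cost, with other pixels compensating. The compensating move may lie in the null space of $A$. Thus (4) accommodates both kinds of exponential direction found by Bochkina and Green (2012), those due to the likelihood and those due to the prior.

### 4.2. The approximating distribution

Let $\xi$ be a standard Gaussian vector and $\mathcal E_j$ be standard exponential variables, all independent. Define

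$$X^\star=z+Q^{-1}\Big\{\Omega^{1/2}\xi+\sum_{j\in S}(\mathcal E_j-1)\frac{e_j}{z_j}\Big\},\tag{5}$$

which has covariance $Q^{-1}$. For $\lambda\ne0$ and $s_\lambda^2=\lambda^TQ^{-1}\lambda$,

$$\frac{\lambda^T(X^\star-z)}{s_\lambda}\overset d=b_0\xi_1+\sum_{j\in S}b_j(\mathcal E_j-1),\qquad b_j=\frac{(Q^{-1}\lambda)_j}{s_\lambda z_j},\quad b_0^2=1-\sum_{j\in S}b_j^2.\tag{6}$$

Two cases are of particular interest.

- By the Berry–Esseen theorem, (6) is within $C\max_{j\in S}|b_j|$ of $\mathcal N(0,1)$ in $d_K$.
- For $j\in S$, the variable $X_j^\star/z_j-1$ equals $l_j(\mathcal E_j-1)$ plus an independent centred term of variance $l_j(1-l_j)$. Hence $X_j^\star/z_j$ is within $C(1-l_j)^{1/2}$ of Exp(1).

Row $j$ of the identity $Q(Q^{-1}\lambda)=\lambda$ and the Cauchy–Schwarz inequality give the useful bound

$$|b_j-z_j\lambda_j/s_\lambda|\le z_j\Omega_{jj}^{1/2}.\tag{7}$$

## 5. Analogue of the Bernstein–von Mises theorem

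### 5.1. Assumptions

**Assumption G($\varepsilon$) at $z$.** For some scales $r_i$ and some set $S$, the matrix $Q$ is nonsingular and

(a) $a_i^TQ^{-1}a_i\le\varepsilon^2r_i^2$ for all $i$;

(b) $l_k\le\varepsilon^2$ for all $k\notin S$;

(c) $l_j\ge1-\varepsilon^2$ for all $j\in S$.

Throughout, $0<\varepsilon\le1/e$ and $L=\log\{(N+p)/\varepsilon\}$. Each condition concerns a single term or pixel, and no sum over them is required to be small.

### 5.2. The main theorem

**Theorem 1.** *Suppose that $\Pi$ is proper with mean $m$, that Assumption G($\varepsilon$) holds at $z=m$, and that $\varepsilon L^5\le c$. Let $x\sim\Pi$. Then, for every $\lambda\ne0$,*

$$\Big|\frac{\operatorname{Var}(\lambda^Tx)}{\lambda^TQ^{-1}\lambda}-1\Big|\le C\varepsilon L^5,\qquad d_K(\lambda^Tx,\lambda^TX^\star)\le C\varepsilon L^6.$$

*Moreover, for fixed $k$, along any sequence of such problems with $\varepsilon L^5\to0$,*

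$$\sup_{V\in\mathbb R^{k\times p}}\big\|\operatorname{Law}(Vx)-\operatorname{Law}(VX^\star)\big\|_{TV}\to0.$$

The power of $\varepsilon$ in the Kolmogorov bound cannot be improved. In Example 1 with $p=1$, the assumption holds with $\varepsilon=3Y^{-1/2}$, and the distance is of that order.

The variance bound also has a computational consequence. Combined with the Kannan–Lovász–Simonovits inequality (Bizeul, Klartag and Lehec 2026), it gives $\operatorname{Var}_\Pi f\le C\,\mathbb E_\Pi[\nabla f^TQ^{-1}\nabla f]$ for all smooth $f$, with no truncation of the posterior. The proof of Theorem 1 needs only the earlier logarithmic bound of Klartag (2023).

### 5.3. Locating the posterior mean

A natural candidate for $m$ is the minimiser of $h(x)-\sum_{j\in S}\log x_j$. To measure how well an arbitrary $z$ solves this problem, put

$$\Delta=\nabla h(z)-\sum_{j\in S}\frac{e_j}{z_j},\qquad\|v\|_z=\max\Big\{\max_i\frac{|a_i^Tv|}{r_i},\ \max_{j\le p}\frac{|v_j|}{z_j}\Big\}.$$

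To measure the sensitivity of the solution, put

$$f(s,s')=\sum_{i:\,r_i<\infty}s_iw_ir_ia_i+\sum_{j\in S}s_j'\frac{e_j}{z_j},\qquad\kappa=1\vee\sup_{\|s\|_\infty,\|s'\|_\infty\le1}\|Q^{-1}f(s,s')\|_z.$$

**Theorem 2.** *Suppose that Assumption G($\varepsilon$) holds at $z$ and that $\varepsilon L^5\le c$. Let $\rho\ge\|Q^{-1}\Delta\|_z+\kappa\varepsilon L^4$ satisfy $\kappa\rho\le c$. Then $\Pi$ is proper, $\|m-z\|_z\le C\rho$, and*

$$m=z-Q^{-1}\{\Delta+f(s,s')+f_0\},\tag{8}$$

*where $\|s\|_\infty\le C\rho^2$, $\|s'\|_\infty\le C\rho$ and $f_0^TQ^{-1}f_0\le C\varepsilon^2$. With $X^\star$ constructed at $z$,*

$$\sup_{\lambda\neq0}d_K\big(\lambda^T(x-m),\lambda^T(X^\star-z)\big)\le C\rho L^2.$$

## 6. The Bernstein–von Mises theorem for emission tomography

Now let the data be generated by (1) with $x=x^0$, and write $\mu=Ax^0$. In this section constants may depend on a fixed number $C_0$, and on $\delta$ and $\gamma$.

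### 6.1. Polylogarithmically many photons per pixel

Let $S=\{j:x_j^0=0\}$, $H=S^c$ and $Z=\{i:\mu_i=0\}$. Define

$$\beta_j=\sum_{i\in Z}A_{ij},\qquad\mathcal I=\sum_{i\notin Z}\frac{a_{i,H}\,a_{i,H}^T}{\mu_i},$$

where $a_{i,H}$ is the restriction of $a_i$ to $H$.

**Assumption W (well-conditioned design).**

1. The row and column sums of $A$, and the number of neighbours of each pixel, are at most $C_0$.
2. The nonzero $x_k^0$ lie in $[1/C_0,C_0]$, and the nonzero $\mu_i$ are at least $1/C_0$.
3. For each $j\in S$, $\beta_j\ge1/C_0$.
4. The matrix $\mathcal I$ is invertible, and the absolute row sums of $\mathcal I^{-1}$ are at most $C_0$.

**Theorem 3.** *Let Assumption W hold, and let the prior be flat or given by (2) with $\delta,\gamma$ fixed. Suppose that $\mathcal T\to\infty$ and $\log(n+p)=o(\mathcal T^{1/12})$.*

*(i) The posterior law of $\mathcal T\beta_jx_j$ converges to* Exp(1) *in $d_K$, in probability, uniformly over $j\in S$.*

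*(ii) The posterior law of $\lambda^T(x-m)/(\lambda^T\mathcal I^{-1}\lambda/\mathcal T)^{1/2}$ converges to $\mathcal N(0,1)$ in the same sense, uniformly over nonzero $\lambda$ supported on $H$.*

*(iii) If $\lambda\ne0$ is nonrandom and supported on $o\big(\mathcal T/\log^{16}\{(n+p)\mathcal T\}\big)$ pixels of $H$, then equal-tailed credible intervals for $\lambda^Tx$ have asymptotically nominal coverage.*

The restriction in (iii) is sharp up to the logarithm. For $A=I$, $x^0\equiv1$ and a flat prior, the calculation of Example 1 shows that coverage for the total over a region $\mathcal R$ tends to zero when $|\mathcal R|/\mathcal T\to\infty$.

### 6.2. Unlimited refinement at a bounded count per pixel

Let the pixels form a $\sqrt p\times\sqrt p$ grid, and write $d_{jk}$ for distances in pixel units. Set $\mathcal T=1$ and $A_{+j}=\sum_iA_{ij}$.

**Assumption R (ray geometry).**

1. We have $n\le C_0p$, $A_{ij}\le C_0p^{-1/2}$, $1/C_0\le A_{+j}\le C_0$ and $x_j^0\le C_0$.
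2. The row sums of $A$ are at most $C_0$, and at least $1/C_0$ when $\mu_i>0$.
3. At most $C_0\sqrt p/(1+d_{jk})$ rays meet both pixel $j$ and pixel $k$.

These conditions describe strips of pixel width at about $\sqrt p$ equally spaced angles, after discarding strips that only clip the edge of the grid.

Let $z$ maximise $\sum_i(\mu_i\log a_i^Tx-a_i^Tx)+\sum_j\log x_j$, so that

$$A_{+j}=\frac1{z_j}+\sum_{i:\,\mu_i>0}\frac{A_{ij}\mu_i}{a_i^Tz}.\tag{9}$$

In particular, $z_j\ge1/A_{+j}$. We shall also need an upper bound on $z$, and (9) gives one in two cases:

- If $A_{+j}x_j^0=b$ for all $j$, with any fixed $b$, then $z_j=(1+b)/A_{+j}$.
- If the image is arbitrary subject to $A_{+j}x_j^0\le b<1$, then $\mu_i\le b\,a_i^Tz$, and so $z_j\le1/\{(1-b)A_{+j}\}$.

**Theorem 4.** *Let Assumption R hold, let the prior be flat, and suppose that $\max_jz_j\le C_0$. Construct $X^\star$ at $z$, with $S$ containing all pixels. Then, with probability tending to one as $p\to\infty$,*

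$$\max_j\Big|\frac{m_j}{z_j}-1\Big|+\sup_{\lambda\ne0}d_K\big(\lambda^T(x-m),\lambda^T(X^\star-z)\big)\le Cp^{-1/4}\log^8p.$$

*In particular, every $x_j/z_j$ is asymptotically* Exp(1). *If $\lambda$ is the indicator of a region with $|\mathcal R|\to\infty$, then $\lambda^T(x-m)/s_\lambda$ is asymptotically $\mathcal N(0,1)$.*

In this regime even the pixels of active tissue are exponential, and Gaussian behaviour appears on aggregation. The theorem describes the shape of the posterior and does not assert consistency: $z\ne x^0$, because the flat prior contributes one photon per pixel.

## 7. Discussion

The Gaussian and exponential description of the posterior remains valid for linear functionals far beyond the range of total variation approximation. Theorem 1 therefore supports fitting these distributions to posterior means and variances estimated by simulation. It also gives a diagnostic that can be computed from the posterior mean image.

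Several limitations remain. Assumption G excludes pixels of intermediate leverage, which correspond to the truncated Gaussian components of the fixed-dimensional theory. The constants and logarithmic powers have not been optimised, so the bounds do not certify any particular finite reconstruction. We have verified the boundedness condition of Theorem 4 only for the two classes of images above. Finally, we have not addressed the optimal choice of prior.

## Appendix A: Proofs

The proof of Theorem 1 uses an explicit approximate Stein kernel; see Fathi (2019) for exact kernels of log-concave measures. Our kernel is the inverse Hessian of $\frac12x^T\Omega x+\sum_{j\in S}x_j\log x_j/m_j$, in the spirit of Guillemin's (1994) potential on a polytope. We show that it is accurate if the posterior covariance is at most $4Q^{-1}$, and then remove this proviso by continuity.

### A.1. Facts about log-concave measures

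Log-concavity is preserved by linear maps and by restriction to convex sets. We use three further facts.

**(P1)** A real log-concave variable $\theta$ with variance $s^2$ has density at most $1/s$, and $\mathbb P(|\theta-\mathbb E\theta|>ts)\le e^{1-t}$ (Lovász and Vempala 2007, Section 5). By unimodality, $|\mathbb Ee^{it\theta}|\le2/(s|t|)$.

**(P2)** A log-concave measure on $\mathbb R^p$ with covariance $\Sigma$ satisfies $\operatorname{Var}f\le C\log(2p)\,\mathbb E[\nabla f^T\Sigma\nabla f]$ (Klartag 2023). Apply this to the signed power $q/2$ of $f-\operatorname{median}f$, and use Hölder's inequality. For $q\ge2$ this gives

$$\|f-\mathbb Ef\|_{L^q}\le Cq\sqrt{\log(2p)}\,\big\|(\nabla f^T\Sigma\nabla f)^{1/2}\big\|_{L^q}.$$

**(P3)** Let $W:\mathbb R^p\to(-\infty,\infty]$ be convex, with $m$ interior to its domain, and suppose that some tilt $e^{-W(x)-t^Tx}$ is integrable. Then exactly one tilt has mean $m$; call it $\Pi[W]$. The vector $t$ is continuous in $m$. The covariance of $\Pi[W]$ is continuous under almost everywhere convergence of such functions $W$.

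To see (P3), note that $t$ minimises $\int e^{-W(x)-t^T(x-m)}dx$. This function is strictly convex, lower semicontinuous and coercive. Its domain is open, because integrable log-concave functions have exponential tails. Continuity in $m$ follows from the inverse function theorem. Log-concave functions that converge almost everywhere to an integrable nonzero limit eventually share an exponential envelope. So the integrals converge locally uniformly near the limiting minimiser, and the minimisers and moments converge too.

### A.2. An approximate Stein identity

Rescale the coordinates so that $m=(1,\dots,1)^T$. Let $J:\mathbb R^S\to\mathbb R^p$ be the coordinate embedding, so that $Q=\Omega+JJ^T$. Put

$$d=x-m,\quad D=\operatorname{diag}(d_S),\quad K=I-J^TQ^{-1}J,\quad\eta=\varepsilon L^5.$$

Define the dual norms $|v|_Q^2=v^TQv$ and $|f|_*^2=f^TQ^{-1}f$. Since $Q\succeq JJ^T$, we have $|v_S|\le|v|_Q$, $|Jy|_*\le|y|$ and $0\preceq K\preceq I$. Condition (c) says that $K_{jj}\le\varepsilon^2$.

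Let $\mathcal B$ be a set of at most $N+p$ vectors $b$ with $|b|_*\le\varepsilon$, containing $e_k$ for every $k\notin S$. Put $\|v\|_{\mathcal B}=\max_{b\in\mathcal B}|b^Tv|$, with the value zero if $\mathcal B$ is empty.

Call a convex function $W$ *admissible* if it is infinite outside $\{x_S\ge0\}$, and on $\{x_S\ge0,\ \|d\|_{\mathcal B}<1\}$ it is $C^2$ with

$$-2\|d\|_{\mathcal B}\,\Omega\preceq\nabla^2W(x)-\Omega\preceq2\|d\|_{\mathcal B}\,\Omega.\tag{10}$$

Adding a linear function preserves admissibility. Under Assumption G, the function $h$, extended by $+\infty$ outside $\mathcal X$, is admissible for $\mathcal B=\{a_i/r_i\}\cup\{e_k:k\notin S\}$.

**Lemma 1.** *Work in dimension at most $p$. Let $\Omega\succeq0$ be any matrix for which $Q$ is nonsingular and $\max_jK_{jj}\le\varepsilon^2$, and let $\eta\le c$. Let $x$ have density proportional to $e^{-W}$, with $W$ admissible, mean $m$ and covariance at most $4Q^{-1}$.*

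*For $|u|_Q=|v|_Q=1$, put $\theta=u^TQd$ and $B=J\operatorname{diag}(u_S)J^T$. Then, for every $C^1$ function $\psi:\mathbb R\to\mathbb C$ with bounded derivative,*

$$\Big|\mathbb E[v^TQd\,\psi(\theta)]-\mathbb E[(v^TQu+v^TBd)\psi'(\theta)]\Big|\le C\eta\{\mathbb E|\psi(\theta)|^2\}^{1/2}+C\varepsilon^2\sup|\psi'|.\tag{11}$$

**Proof.** *Step 1: a convex set of high probability.* Let $M(v)=K^{1/2}\operatorname{diag}(v_S)K^{1/2}$, and let $L'=C_1L$ for a large absolute constant $C_1$. Define the norm

$$\Phi(v)=\max\Big\{\frac{\|v\|_{\mathcal B}}{\varepsilon L'},\ \frac{\|v_S\|_\infty}{L'},\ 2\|M(v)\|_{op}\Big\}.$$

The Hadamard square $K\circ K$ has row sums $(K^2)_{jj}\le\varepsilon^2$. So $\|M(v)\|_{HS}\le\varepsilon|v_S|$, and hence $\Phi(v)\le|v|_Q$. We claim that

$$\mathbb P\{\Phi(d)\ge1/2\}\le\varepsilon^4.\tag{12}$$

By (P1) and a union bound, the first two entries of $\Phi$ contribute at most $2(N+p)e^{1-L'/4}\le\varepsilon^4/2$.

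For the third we symmetrise, as in Huang and Tropp (2021). Write $M(d)=\sum_{j\in S}d_jM_j$ with $M_j=M(e_j)$. Then $\sum_jM_j^2=\sum_jK_{jj}M_j\preceq\varepsilon^2I$. Let $\tilde M$ be the difference of two independent copies of $M(d)$, and let $q\in[L,L+2]$ be odd, so that $\mathbb E\tilde M^q=0$.

Working in an eigenbasis of $\tilde M$ shows that the derivative of $\tilde M^q$ in direction $M_j$ has Hilbert–Schmidt norm at most $q\|M_j\tilde M^{q-1}\|_{HS}$. Since $\operatorname{Cov}(d_S)\preceq4I$, applying (P2) to each entry gives

$$\mathbb E\operatorname{tr}\tilde M^{2q}\le CLq^2\varepsilon^2\,\mathbb E\operatorname{tr}\tilde M^{2q-2}.$$

The Hölder and Jensen inequalities now give $\mathbb E\|M(d)\|_{op}^{2q}\le p(CL^3\varepsilon^2)^q$. Therefore $\mathbb P\{\|M(d)\|_{op}\ge1/4\}\le pe^{-6L}\le\varepsilon^4/2$, proving (12).

Let $\mathcal G=\{x:x_S\ge0,\ \Phi(d)\le1\}$ and $\chi=\min\{1,(2-2\Phi(d))_+\}$. The set $\mathcal G$ is compact and convex, and (10) holds on it with $\|d\|_{\mathcal B}\le\varepsilon L'<1$.

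The conditional law on $\mathcal G$ has covariance at most $8Q^{-1}$. Write $\|\cdot\|_{L^q}$ and a bar for norms and means under this conditional law. By (P2),

$$\|f-\bar f\|_{L^q}\le CqL^{1/2}\big\||\nabla f|_*\big\|_{L^q},\qquad q\ge2.\tag{13}$$

*Step 2: the kernel.* On $\mathcal G$ define

$$G=K^{1/2}\{I+M(d)\}^{-1}K^{1/2}.$$

Then $0\preceq G\preceq2K$, so $G_{jj}\le2\varepsilon^2$ and $|Ge_j|\le2\varepsilon$. Direct multiplication gives $(I+KD)G=K$, and hence $(I+KD)^{-1}=I-GD$. This inverse has operator norm at most $CL$. The derivative of $G$ in direction $v$ is $-G\operatorname{diag}(v_S)G$.

Define the symmetric matrix

$$\tau=Q^{-1}+Q^{-1}J(D-DGD)J^TQ^{-1}.$$

For $f\in\mathbb R^p$ put $\nu_f=(I-GD)J^TQ^{-1}f$. Then $\tau f=Q^{-1}(f+JD\nu_f)$, and $|\tau f|_Q\le CL^2|f|_*$. Since $J^TQ^{-1}f=(I+KD)\nu_f$,

$$(\tau f)_j=x_j\nu_{f,j}\quad(j\in S),\qquad\Omega\tau f=f-J\nu_f.\tag{14}$$

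Thus $\tau f$ is tangent to every face $\{x_j=0\}$ with $j\in S$.

For $j\in S$ we have $\partial_j(D-DGD)=(I-DG)e_je_j^T(I-GD)$. Also $(I-K)(I-DG)=I-(I+D)G$. As $\tau$ depends only on $x_S$, for constant $f$,

$$\operatorname{div}(\tau f)=\sum_{j\in S}(1-x_jG_{jj})\nu_{f,j}.\tag{15}$$

Let $g=(G_{jj})_{j\in S}$, and put

$$F=\nabla W-\Omega d-J\mathbf 1+Jg,\qquad R=\tau F.$$

Equations (14) and (15) yield the exact identity

$$\nabla W^T\tau f-\operatorname{div}(\tau f)=f^T(d+R).$$

For a $C^1$ function $\Psi$, apply the divergence theorem on $\mathcal G$ to $\chi\Psi e^{-W}\tau f$. There is no boundary term, because $\chi=0$ where $\Phi=1$ and the field is tangent to the other faces. We also have $|\nabla\chi|_*\le2\cdot1\{\Phi\ge1/2\}$. So (12) gives

$$\big|\mathbb E[\chi\Psi f^T(d+R)]-\mathbb E[\chi f^T\tau\nabla\Psi]\big|\le CL^2\varepsilon^2|f|_*(\mathbb E|\Psi|^2)^{1/2}.\tag{16}$$

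Take $\Psi=1$, and use $\mathbb Ed=0$, (12) and $L^2\varepsilon\le1$. This gives

$$|\mathbb E[\chi f^TR]|\le C\varepsilon|f|_*.\tag{17}$$

*Step 3: the remainder.* Let $\nu=\nu_F$, so that

$$(I+KD)\nu=J^TQ^{-1}F,\qquad R=Q^{-1}(F+JD\nu).$$

In this step a dot denotes differentiation in an arbitrary direction $v$ with $|v|_Q=1$. By (10),

$$\dot F=(\nabla^2W-\Omega)v-J(G\circ G)v_S,\qquad|\dot F|_*\le2\varepsilon L'+4\varepsilon^2.$$

Differentiating the equation for $\nu$ gives

$$\dot\nu=(I-GD)J^TQ^{-1}\dot F-G\operatorname{diag}(v_S)\nu.$$

Consequently,

$$\|\dot\nu\|_\infty\le C\varepsilon L^2+2\varepsilon\|\nu\|_\infty,\qquad|\dot\nu|\le C\varepsilon L^2+2\|\nu\|_\infty.\tag{18}$$

The factor $\varepsilon$ in front of $\|\nu\|_\infty$ lets us bound $\nu$ in terms of itself. Take $q=L+2$ and $\Gamma=\big\|\|\nu\|_\infty\big\|_{L^q}$, which is finite by compactness. By (13) and (18),

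$$\|\nu_j-\bar\nu_j\|_{L^q}\le C\varepsilon L^{3/2}(L^2+\Gamma).$$

To bound the mean, take $f=e_j$ in (17). By (14), $|\mathbb E[\chi x_j\nu_j]|\le C\varepsilon$. Since $\mathbb E[\chi x_j]\ge1/2$ and $\mathbb Ex_j^2\le5$,

$$|\bar\nu_j|\le C\varepsilon+C\|\nu_j-\bar\nu_j\|_{L^2}.$$

As $p^{1/q}\le e$, we obtain $\Gamma\le C\varepsilon L^{3/2}(L^2+\Gamma)$. Because $\eta\le c$, it follows that

$$\Gamma\le C\varepsilon L^{7/2}.\tag{19}$$

Next, by (18),

$$|\dot R|_Q\le|\dot F|_*+\|\nu\|_\infty+L'|\dot\nu|\le C\varepsilon L^3+CL\|\nu\|_\infty.$$

So (13) and (19) bound the conditional standard deviation of $f^TR$ by $C\eta|f|_*$. Inequality (17) then gives the same bound for its conditional mean. Hence

$$\|f^TR\|_{L^2}\le C\eta|f|_*.\tag{20}$$

*Step 4: conclusion.* In (16) take $f=Qv$ and $\Psi=\psi(\theta)$. Then

$$f^T\tau\nabla\Psi=(v^TQu+v^TBd-v_S^TDGDu_S)\,\psi'(\theta).$$

We have $\mathbb E|K^{1/2}Du_S|^2\le4\sum_ju_j^2K_{jj}\le4\varepsilon^2$, and likewise for $v$. Since $0\preceq G\preceq2K$, it follows that $\mathbb E[\chi|v_S^TDGDu_S|]\le8\varepsilon^2$.

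The term involving $R$ is bounded by (20). By (12), (P1) and Hölder's inequality, removing $\chi$ from the remaining terms costs at most $C\varepsilon\{\mathbb E|\psi(\theta)|^2\}^{1/2}+C\varepsilon^2\sup|\psi'|$. This proves (11). □

**Lemma 2.** *Under the conditions of Theorem 1, $\operatorname{Cov}(\Pi)\preceq2Q^{-1}$.*

**Proof.** For an admissible law with mean $m$, let $\Lambda$ be the largest eigenvalue of $Q^{1/2}\operatorname{Cov}(x)Q^{1/2}$. If $\Lambda\le4$, then (11) with $v=u$ and $\psi(\theta)=\theta$ gives

$$|\operatorname{Var}\theta-1|\le C\eta.\tag{21}$$

So $\Lambda$ never lies in $(2,4]$. By (P3), it suffices to reach $\Pi$ from a law with $\Lambda\le2$ along continuous paths of admissible laws $\Pi[W]$.

Write $H=S^c$. The block $\Omega_{HH}=Q_{HH}$ is positive definite. Let $\Omega'$ be its Schur complement in $\Omega$, so that $K=\Omega'(I+\Omega')^{-1}$. We use three paths.

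1. On $\mathbb R^S$, take $W=\frac t2d_S^T\Omega'd_S$ on the orthant, for $t\in[0,1]$. Apply Lemma 1 with $t\Omega'$ in place of $\Omega$ and $\mathcal B=\emptyset$. This is allowed because $t\Omega'(I+t\Omega')^{-1}\preceq K$. At $t=0$ the law is a product of standard exponentials, with $\Lambda=1$. Hence $\Lambda\le2$ at $t=1$.

2. On $\mathbb R^p$, take $W=\frac12d^T\Omega d$ on $\{x_S\ge0\}$. In the coordinates $(d_H+\Omega_{HH}^{-1}\Omega_{HS}d_S,\ d_S)$, the law $\Pi[W]$ is the product of $\mathcal N(0,\Omega_{HH}^{-1})$ and the law just obtained. In the same coordinates $Q=\Omega_{HH}\oplus(I+\Omega')$, so $\Lambda\le2$. Now impose $x_k\ge-s$ for all $k\in H$, and decrease $s$ from $\infty$ to $0$.

3. On $\mathcal X$, take $W=\frac{1-t}2d^T\Omega d+th$, for $t\in[0,1]$.

The last two paths are admissible for the set $\mathcal B$ associated with $h$, and they end at $\Pi[h]=\Pi$. □

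### A.3. Proofs, Section 5

**Proof of Theorem 1.** Normalise $\lambda=Qu$ so that $|u|_Q=1$. By Lemma 2, Lemma 1 applies to $\Pi$, and (21) is the variance bound.

For the distributional bound we derive a differential equation for $\varphi(t)=\mathbb Ee^{it\theta}$, following the method of Tikhomirov (1980). The characteristic function $\varphi_\star$ of (6) satisfies $\varphi_\star'=-t\sigma_\star\varphi_\star$, where

$$\sigma_\star(t)=u^T\Omega u+\sum_{j\in S}\frac{u_j^2}{1-itu_j}.$$

Its real part $\alpha(t)$ lies in $[(1+t^2)^{-1},1]$, because $|u_j|\le1$ for $j\in S$.

Fix $0\le t\le1/\varepsilon$, and put $v=(Q-itB)^{-1}Qu$ and $\sigma=v^TQu$. With the Hermitian extension of the norm, $\operatorname{Re}\sigma=|v|_Q^2$. Apply (11) with $\psi(\theta)=e^{it\theta}$ to the real and imaginary parts of $v$. Since $v^T(Q-itB)d=\theta$,

$$|\varphi'+t\sigma\varphi|\le C\eta|v|_Q.\tag{22}$$

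We next compare $\sigma$ with $\sigma_\star$. Let $U=\operatorname{diag}(u_S)$ and $v_\star=(I-itU)^{-1}u_S$, so that $|v_\star|^2\le\alpha$. From $v=u+itQ^{-1}JUv_S$ we obtain

$$\sigma=1+it\,u_S^TUv_S,\qquad v_S=v_\star-it(I-itU)^{-1}KUv_S.$$

Also $\sigma_\star=1+it\,u_S^TUv_\star$, and therefore

$$\sigma-\sigma_\star=t^2(Uv_\star)^TK(Uv_S).$$

Every entry of $K$ has modulus at most $\varepsilon^2$, and $\|Uy\|_1\le|y|$ for all $y$. Hence

$$|\sigma-\sigma_\star|\le\varepsilon^2t^2\sqrt\alpha\,|v|_Q.$$

Taking real parts gives $|v|_Q^2\le\alpha+\sqrt\alpha|v|_Q$, and so $|v|_Q\le2\sqrt\alpha$. By (P1) and (21), $|\varphi(t)|\le C/t$. Thus (22) becomes

$$|\varphi'+t\sigma_\star\varphi|\le C\eta\sqrt\alpha+C\varepsilon^2t^2\alpha\le C\eta(\sqrt\alpha+t\alpha).$$

Variation of constants now gives

$$|\varphi(t)-\varphi_\star(t)|\le C\eta\int_0^t\big\{\sqrt{\alpha(s)}+s\alpha(s)\big\}e^{-\int_s^tr\alpha(r)\,dr}\,ds\le C\eta\min(1,t).\tag{23}$$

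The last step uses $\sqrt{\alpha(s)}\le\sqrt2\,s\alpha(s)$ for $s\ge1$.

The law (6) has density at most 1. So Esseen's smoothing inequality, with cut-off $1/\varepsilon$, bounds the Kolmogorov distance by $C\eta\{1+\log(1/\varepsilon)\}+C\varepsilon\le C\varepsilon L^6$.

For the last assertion, take any sequence of matrices $V$. After removing dependent rows and making an invertible linear change, we may assume that $VQ^{-1}V^T=I$. Every subsequence has a further subsequence along which $V(X^\star-m)$ converges weakly. By (P1), the limit is log-concave with identity covariance. By (23), $V(x-m)$ has the same limit. For log-concave densities, weak convergence to a density implies convergence in total variation (Cule and Samworth 2010, Proposition 2). □

**Lemma 3.** *Under the conditions of Theorem 1, with $f(s,s')$ defined at $m$,*

$$\nabla h(m)-\sum_{j\in S}\frac{e_j}{m_j}=f(s,s')+f_0,$$

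*where $\|s\|_\infty\le C\varepsilon^2$, $\|s'\|_\infty\le C\varepsilon L^4$ and $|f_0|_*\le C\varepsilon$.*

**Proof.** We use the notation of Lemma 1. Inequality (17) says that $|\mathbb E[\chi(F+JD\nu)]|_*\le C\varepsilon$. On $\mathcal G$, Taylor's theorem gives

$$F=\nabla h(m)-J\mathbf 1+Jg+\sum_i\zeta_ia_i,\qquad|\zeta_i|\le\frac{w_i(a_i^Td)^2}{r_i}.$$

Here $\zeta_i=0$ if $r_i=\infty$, and otherwise $\mathbb E[\chi|\zeta_i|]\le2\varepsilon^2w_ir_i$. Also $0\le g_j\le2\varepsilon^2$, and $\mathbb E[\chi|d_j\nu_j|]\le C\varepsilon L^{7/2}$ by (19). Dividing by $\mathbb E\chi\ge1/2$ completes the proof. □

**Proof of Theorem 2.** Let $\rho'=C_2\rho$, with $C_2$ chosen below, and consider the ball $\|z'-z\|_z\le\rho'$. For small $c$ we have $\rho'\le1/2$.

At $z'$ the numbers $r_i/2$ are valid scales. The weights $w_i$ and $z_j^{-2}$ change by factors $1+O(\rho')$, and hence so do the quadratic forms $\Omega$ and $Q$. Together with (4), this shows that Assumption G($C\varepsilon$) holds at $z'$.

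By (P3), there is a continuous function $t(z')$ such that the law with potential $h(x)+t(z')^Tx$ has mean $z'$. Apply Lemma 3 to that law. Combine the result with the Taylor expansion

$$\nabla h(z')-\sum_{j\in S}\frac{e_j}{z_j'}=\Delta+Q(z'-z)+f(\tilde s,\tilde s'),\qquad\|\tilde s\|_\infty,\|\tilde s'\|_\infty\le C\rho'^2.$$

This gives

$$z'+Q^{-1}t(z')=z-Q^{-1}\{\Delta+f(s,s')+f_0\},\tag{24}$$

where $\|s\|_\infty\le C(\rho'^2+\varepsilon^2)$, $\|s'\|_\infty\le C(\rho'^2+\varepsilon L^4)$ and $|f_0|_*\le C\varepsilon$.

Assumption G implies $\|v\|_z\le|v|_Q$. So the right side of (24) is within $C\rho+CC_2^2\kappa\rho^2$ of $z$. This is at most $\rho'$ if $C_2$ is large and $c$ is small.

Thus $z'\mapsto z'+Q^{-1}t(z')$ maps the ball continuously into itself. Brouwer's theorem gives a fixed point, at which $t=0$. Hence $\Pi$ is proper, its mean lies in the ball, and (24) gives (8).

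Theorem 1 now applies at $m$. Normalise $s_\lambda=1$ at $z$. In passing from $z$ to $m$, the vector $Q^{-1}\lambda$ changes by $O(\rho)$ in $|\cdot|_Q$. So the Gaussian and exponential coefficients of the centred approximation change by $O(\rho)$ in Euclidean norm.

Couple the two approximations using the same $\xi_1$ and $\mathcal E_j$. By (P1), their difference exceeds $C\rho\log(1/\rho)$ with probability at most $\rho$, and their densities are bounded. Their Kolmogorov distance is therefore at most $C\rho L$. Since $\varepsilon L^6\le\rho L^2$, the theorem follows. □

### A.4. Proofs, Section 6

**Proof of Theorem 3.** Take $z_H=x_H^0$, and $z_j=1/(\mathcal T\beta_j)$ for $j\in S$. We shall use $\varepsilon=C\mathcal T^{-1/2}$, so that $L\asymp\log\{(n+p)\mathcal T\}$.

With probability tending to one, $Y_i=0$ for $i\in Z$ and $|Y_i-\mathcal T\mu_i|\le C\sqrt{\mathcal TL}$ for all other $i$. Also $a_i^Tz=\mu_i+O(1/\mathcal T)$. In both the $\ell^1$ and $\ell^\infty$ operator norms, and hence also in the Euclidean one,

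$$Q_{HH}=\mathcal T\mathcal I+O(\sqrt{\mathcal TL}),\quad Q_{HS}=O(\mathcal T),\quad Q_{SS}=\mathcal T^2\operatorname{diag}(\beta_j^2)+O(\mathcal T).\tag{25}$$

Therefore $Q$ is nonsingular. In either the $\ell^1$ or the $\ell^\infty$ norm, $Qv=f$ implies

$$\|v_H\|\le C\|f\|/\mathcal T,\qquad\|v_S\|\le C\|f\|/\mathcal T^2.\tag{26}$$

All the scales $r_i$ are of order one, so (26) gives (a) and (b). Condition (c) follows from (4), because $z_j^2\Omega_{jj}\le C/\mathcal T$ for $j\in S$. For coefficients bounded by one, $\|f(s,s')\|_\infty\le C\mathcal T$, and hence $\kappa\le C$.

Rays in $Z$ miss $H$, so $\mathcal T\sum_{i\in Z}a_i=\sum_{j\in S}e_j/z_j$. Thus, in the sup norm,

$$\Delta=-\sum_{i\notin Z}a_i\frac{Y_i-\mathcal T\mu_i}{\mu_i}+O(1)=O(\sqrt{\mathcal TL}).$$

Theorem 2 therefore applies with $\rho=CL^4\mathcal T^{-1/2}$, and $\rho L^2\to0$.

Assertion (i) now follows from Section 4.2. If $\lambda$ is supported on $H$, then (7) gives $\max_{j\in S}|b_j|\le C\mathcal T^{-1/2}$. Also (25) gives $s_\lambda^2=\{1+o(1)\}\lambda^T\mathcal I^{-1}\lambda/\mathcal T$, uniformly in $\lambda$. This proves (ii).

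For (iii), let $u=Q^{-1}\lambda$. By (25),

$$\|u_H-\mathcal I^{-1}\lambda/\mathcal T\|_1\le CL^{1/2}\mathcal T^{-3/2}\|\lambda\|_1.$$

By (26), the error terms of (8) satisfy

$$|u^Tf(s,s')|\le C(\rho^2+\rho/\mathcal T)\|\lambda\|_1,\qquad|u^Tf_0|\le C\varepsilon s_\lambda.$$

Consequently,

$$\lambda^T(m-x^0)=\lambda^T\mathcal I^{-1}\sum_{i\notin Z}a_{i,H}\frac{Y_i/\mathcal T-\mu_i}{\mu_i}+O\Big(\frac{L^8\|\lambda\|_1}{\mathcal T}+\varepsilon s_\lambda\Big).$$

The leading term has variance $\lambda^T\mathcal I^{-1}\lambda/\mathcal T\ge c|\lambda|^2/\mathcal T$. It is asymptotically normal, being a linear combination of independent Poisson variables whose means all tend to infinity uniformly. The restriction on the support gives $\|\lambda\|_1=o(\mathcal T^{1/2}L^{-8})|\lambda|$, so the remainder is negligible. Together with (ii), this proves (iii). □

**Proof of Theorem 4.** Here $L\asymp\log p$. By (9) and the hypotheses, $z_j\asymp1$, and $a_i^Tz\asymp1$ whenever $\mu_i>0$. Also by (9),

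$$\Delta_j=\sum_{i:\,\mu_i>0}\frac{A_{ij}(\mu_i-Y_i)}{a_i^Tz}.$$

This sum has variance and maximal coefficient $O(p^{-1/2})$. By Bernstein's inequality, with probability tending to one,

$$\|\Delta\|_\infty\le Cp^{-1/4}L^{1/2},\qquad\max_iY_i\le CL.$$

On this event $\sum_iA_{ij}Y_i\le C$ for all $j$. Hence $\|Q\|_{op}\le C$, and $\|f(s,s')\|_\infty\le C$ for coefficients bounded by one. The ray geometry gives

$$0\le\Omega_{jk}\le\frac{CLp^{-1/2}}{1+d_{jk}},\qquad|\Omega e_j|\le CL^{3/2}p^{-1/2}.$$

Moreover, $a_i^TQ^{-1}a_i\le\sum_jA_{ij}^2z_j^2\le Cp^{-1/2}$. With (4), this verifies Assumption G for $\varepsilon=Cp^{-1/4}L^{1/2}$.

To bound $\kappa$, suppose that $Qv=f$. Since $Q\succeq cI$, we have $|v|\le C\sqrt p\,\|f\|_\infty$. Then

$$|v_j|=z_j^2\,|f_j-(\Omega v)_j|\le CL^{3/2}\|f\|_\infty.$$

So $\kappa\le CL^{3/2}$, and Theorem 2 applies with $\rho=Cp^{-1/4}L^6$. This gives the displayed bound, and Section 4.2 gives the exponential limits.

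For the indicator of $\mathcal R$, we have $s_\lambda^2\ge c|\mathcal R|$. By (7), $\max_{j\in S}|b_j|\le C(|\mathcal R|^{-1/2}+\varepsilon)$, which gives the Gaussian limit. □
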